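# Resource Allocation with Unknown Regional Features: A Near-Optimal Matching Bandit Approach for Oblivious Contexts

Claude

*Autonomous unpublished manuscript*

***Abstract*—A satellite operator repeatedly matches $K$ quality of service (QoS) provisions to $N$ regions. Bandit formulations of this task usually give each provision–region pair its own linear model and assume that the right features are known. We remove the latter assumption. The operator has $M$ candidate feature maps. The maps may be non-nested and misspecified, and the best one may differ between regions. For bounded revenues, a known horizon $T$, and contexts and mean revenues fixed in advance, we obtain regret $\sum_j r_j\sqrt{Kd_jT}$ up to a factor polylogarithmic in $MKT$. Here $r_j$ is the revenue scale of region $j$, and $d_j$ is the unknown effective dimension of its best map, including approximation error. Up to that factor, this rate is minimax optimal even for an operator who knows the maps. The method audits a few random provisions in each region and carries out all audits simultaneously within the matching constraints. If contexts can react to past observations, we show that regret of order $K\sqrt T$ is unavoidable already for one region and three-dimensional features.**

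***Index Terms*—multi-armed bandit, bipartite matching, representation selection, QoS provision, resource allocation.**

## I. Introduction

A satellite network operator (SNO) has to learn which QoS provision earns the most in which region. In [1], this task is formulated as a contextual matching bandit. Each provision–region pair has its own unknown parameter, and its mean revenue is linear in a hand-designed description of the service time and the users.

That description is itself uncertain. Demand in a city and demand on a shipping lane need not depend on the same variables. An operator would therefore like to supply many candidate descriptions and let each region find its own. Three obstacles stand in the way.

First, running one learner per description costs a power of the number of descriptions, and $N$ regions have $M^N$ joint choices.

Second, methods that share data between descriptions pay for all $Kd$ parameters of a region, and then pay a further factor $K$ for exploration. Their regret bound for one region is of order $K\sqrt{dT}$, whereas known features allow $\sqrt{KdT}$.

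Lastly, regions cannot experiment separately. Trying a provision in one region takes it from another, and the displacement may propagate through the network.

We overcome all three obstacles for oblivious contexts, that is, contexts that do not react to the operator. The contributions are as follows.

- We give an auditing scheme whose cost is governed by the dimension of a single provision's model. We prove that all regions can be audited at once, with a negligible change in expected revenue.
- We give an algorithm with regret $O\big(\ln^9(2MKT)\sum_j r_j\sqrt{Kd_jT}\big)$ against the best allocation of every period (Theorem 1). It needs bounded revenues and a known horizon. It needs no reward gap, context diversity, exact model, or independence between regions.
- We prove a lower bound of the same order, up to logarithms, for known features and every revenue profile (Theorem 2). We also prove that the guarantee is impossible for reactive contexts (Theorem 3).

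The results concern regret. We do not optimize the logarithmic exponent or analyze running time.

Section II reviews earlier work, and Section III states the problem. Sections IV and V give the auditing scheme and the algorithm. Section VI proves the lower bounds, and Section VII concludes.

*Notation:* We write $\mathcal I_n=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\boldsymbol L^\dagger$ is a pseudoinverse. Inequalities between matrices are entrywise. The symbol $\lesssim$ hides an absolute constant. Throughout, $\Lambda=\ln(2MKT)$.

## II. Related Works

### A. Contextual and Combinatorial Bandits

Matching bandits are a standard case of combinatorial semi-bandits [2], [3]. Separate linear parameters for each arm were used in [4]. Near-optimal rates for known features are given in [5], [6], and for combinatorial actions in [7]. The bound stated in [1] requires known features and a positive gap in every period. We use the model of [1] but none of its results.

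Reductions to regression handle general function classes [8], including combinatorial actions [9]. For our model with $r_j=1$ and dimension $d$, their bounds are at least of order $NK\sqrt{dT}$. Theorem 1 gives $N\sqrt{KdT}$ up to logarithms.

### B. Model and Representation Selection

Combining bandit algorithms as black boxes costs a power of their number [10]. The closest result to ours is that of Moradipari *et al.* [11]. They select among $M$ maps for a single $K$-armed problem, with regret of order $\sqrt{KDT\ln M}$ up to logarithms. Here $D$ is the largest total parameter dimension, and one map must be exact. With a separate parameter for each provision, $D=Kd$.

Adaptation to the dimension is studied in [12], [13] for stochastic contexts and a single decision per period. Their general rates are larger than $\sqrt T$. A lower bound of order $\sqrt{KT\ln M}$ [14] shows that some dependence on $M$ is necessary.

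### C. Techniques

Our test uses the fact that a squared error can be estimated with fewer samples than are needed to learn the model [15]. This fact was brought to bandits in [12]. The audit is a form of precision sampling [16], and its implementation uses a regularized form of Lewis weights [17].

We also borrow uncertainty-weighted regression [18], the online ridge identity [19], and the martingale treatment of quadratic statistics [20]. Independent layers come from [5], [6]. Barrier exploration and stagewise error reduction follow [8], [9], [21].

## III. Model Description and Problem Formulation

### A. Model Description

There are $N$ regions, $K\ge\max\{N,2\}$ provisions, and a known number $T\ge2$ of periods. A pair $e=(k,j)$ consists of provision $k$ and region $j$. An allocation gives every region one provision and uses no provision twice. The convex hull of the allocations is

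$$\mathcal P=\Big\{p\ge0:\ \sum_k p_{k,j}=1\ \ \forall j,\quad \sum_jp_{k,j}\le1\ \ \forall k\Big\}.$$

Region $j$ has a known revenue scale $r_j>0$. Put $r_e=r_j$ and $\bar r=\sum_jr_j$. If pair $e$ is allocated in period $t$, the SNO observes $\tilde\phi_e(t)\in[0,1]$ and earns $r_e\tilde\phi_e(t)$. The mean of $\tilde\phi_e(t)$ is $\phi_e(t)$. These variables are independent across periods and may be arbitrarily dependent within a period.

Before acting in period $t$, the SNO sees a vector $\boldsymbol x^m_e(t)$ for every pair $e$ and every map $m\in\mathcal I_M$. The maps may have different dimensions.

*Assumption 1 (oblivious contexts):* All $\boldsymbol x^m_e(t)$ and $\phi_e(t)$ are fixed before the first period. They are otherwise arbitrary.

### B. Problem Formulation

Let $a(t)$ be the allocation used in period $t$. Define

$$\Delta_t(p)=\max_{a\in\mathcal P}\sum_er_e\phi_e(t)(a_e-p_e),\qquad \mathrm{REG}(T)=\mathbb E\sum_{t=1}^T\Delta_t(a(t)).$$

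For a feature sequence $\boldsymbol x$ and a real sequence $y$, define

$$\operatorname{vol}(\boldsymbol x)=\ln\det\Big(\boldsymbol I+\sum_t\boldsymbol x_t\boldsymbol x_t^{\mathrm T}\Big),\qquad \operatorname{fit}(\boldsymbol x,y)=\min_{\boldsymbol\theta}\Big\{\|\boldsymbol\theta\|^2+\sum_t(y_t-\boldsymbol x_t^{\mathrm T}\boldsymbol\theta)^2\Big\}.$$

Neither quantity increases on passing to a subsequence. The effective dimension of region $j$ is

$$d_j=\min_{m}\max_{k}\big\{1+\operatorname{vol}(\boldsymbol x^m_{k,j})+\operatorname{fit}(\boldsymbol x^m_{k,j},\phi_{k,j})\big\}.\tag{1}$$

Thus the provisions of a region share a map, but each has its own parameter. The SNO knows neither $d_j$ nor the minimizing map.

For example, suppose that a map has dimension $n$ and $\|\boldsymbol x\|\le T$. Suppose also that every provision of region $j$ has a parameter of norm at most one with root-mean-square error at most $\varepsilon$. Then

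$$d_j\le2+n\ln(1+T^3)+\varepsilon^2T.\tag{2}$$

## IV. Provision Auditing Scheme

A wrong map may be badly wrong for a few provisions or slightly wrong for many. Ordinary sampling detects the first kind of error. To detect the second, we sample a few random provisions much more often than usual.

### A. Random Audits

For each region $j$, draw $k_{j,1},\dots,k_{j,K}$ uniformly from $\mathcal I_K$, with all draws independent. Define the audit intensity

$$B_{k,j}=\sum_{i=1}^K\frac Ki\,\mathbb I[k_{j,i}=k].$$

Its mean is $\sum_{i\le K}1/i\le\Lambda$.

*Lemma 1:* For fixed $y_1,\dots,y_K\ge0$,

$$\mathbb P\big[y_k(1+B_{k,j})\le1\ \ \forall k\big]\le\exp\Big(1-\sum_ky_k\Big).$$

*Proof:* We may assume that every $y_k\le1$. The event requires $y_{k_{j,i}}\le i/K$ for each $i$. Its probability is therefore at most

$$\prod_{i=1}^K\Big(1-\frac{\#\{k:Ky_k>i\}}K\Big)\le\exp\Big(-\frac1K\sum_k(Ky_k-1)\Big).\qquad\blacksquare$$

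### B. Simultaneous Re-Provisioning

The next lemma raises the probabilities of all audited pairs together. It is proved in Appendix A, as are Lemmas 3 and 4.

*Lemma 2:* There is an absolute constant $c_0\in(0,1]$ such that the following holds with $\eta=c_0/\Lambda^2$. For every $p\in\mathcal P$ with positive entries, there are numbers $0<\pi_e\le p_e$ that do not depend on $B$, and a point $\tilde p\in\mathcal P$ determined by $p$, $B$ and the revenue scales, such that:

1. $\sum_er_ep_e/\pi_e\le6K\bar r$.
2. With probability at least $1-e^{-15\Lambda}$, we have $\tilde p_e\ge p_e/2+\eta\pi_eB_e$ for all $e$.
3. $\mathbb E\,\Delta_t(\tilde p)\le\Delta_t(p)+\bar r/T$ for every $t$.

### C. Forecasting and Testing

Consider features $\boldsymbol x_1,\dots,\boldsymbol x_n$, where $n\le T$, and a cap $\kappa\in(0,1]$. Starting from $\boldsymbol V_0=\boldsymbol I$, put

$$\ell_t=\boldsymbol x_t^{\mathrm T}\boldsymbol V_{t-1}^{-1}\boldsymbol x_t,\qquad\lambda_t=\frac{\kappa}{\max\{\kappa,\ell_t\}},\qquad\boldsymbol V_t=\boldsymbol V_{t-1}+\lambda_t\boldsymbol x_t\boldsymbol x_t^{\mathrm T}.$$

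Call $t$ *regular* if $\ell_t\le\kappa$. The *forecast matrix* $\boldsymbol H$ has entries $H_{tu}=\lambda_u\boldsymbol x_t^{\mathrm T}\boldsymbol V_{t-1}^{-1}\boldsymbol x_u$ for regular $t$ and $u<t$. Its other entries are zero.

*Lemma 3:* If $\operatorname{vol}(\boldsymbol x)\le d$, then:

1. $\sum_t\min\{\ell_t,\kappa\}\le2d$. In particular, at most $2d/\kappa$ indices are irregular.
2. Row $t$ of $\boldsymbol H$ has squared norm at most $\ell_t$, and $|H_{tu}|\le\sqrt{\kappa\ell_t}$. Every column has squared norm at most $2\kappa$, and $\|\boldsymbol H\|_F^2\le2d$.
3. For every $y$, $\sum_{t\text{ regular}}((\boldsymbol Hy)_t-y_t)^2\le2\operatorname{fit}(\boldsymbol x,y)$. Moreover, $\|\boldsymbol H\|\le1+\sqrt2$.

Now let $Y_1,\dots,Y_n$ be independent, with means $\phi_t\in[0,1]$ and values in $[0,1/s]$, where $\kappa\le s\le1$. Define the *bias*

$$\beta_t=\mathbb I[t\text{ regular}]\cdot\min\{1,|(\boldsymbol H\phi)_t-\phi_t|\}.$$

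We test $\boldsymbol x$ against a second sequence $\boldsymbol x'$, given $d\ge1$ with $\operatorname{vol}(\boldsymbol x)+\operatorname{vol}(\boldsymbol x')\le d$. Let $\boldsymbol H'$ be the forecast matrix of the concatenated features $(\boldsymbol x_t,\boldsymbol x'_t)$, with cap $\kappa'=\min\{1,s\sqrt d\}$. Let $\boldsymbol A$ agree with $\boldsymbol H-\boldsymbol H'$ on the rows that are regular for both, and vanish elsewhere. The test *passes* if

$$Z:=\sum_{t\ne u}(\boldsymbol A^{\mathrm T}\boldsymbol A)_{tu}Y_tY_u\le C_1\Lambda^2\big(\sqrt d/s+d\big).\tag{3}$$

*Lemma 4:* There are absolute constants $C_1,C_2$ such that both statements below hold with probability at least $1-e^{-20\Lambda}$.

1. If $\operatorname{fit}(\boldsymbol x,\phi)\le d$, the test passes.
2. If $\operatorname{fit}(\boldsymbol x',\phi)\le d$ and the test passes, then $\sum_t\beta_t^2\le C_2\Lambda^2(\sqrt d/s+d)$.

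## V. Provision Allocation Algorithm

### A. One Layer with Prescribed Inputs

A *layer* receives a positive point $p\in\mathcal P$ in every period. It returns forecasts $f_e\in[0,1]$ and error bars $w_e\in[0,1]$. Its loss is

$$\mathcal L=\sum_jr_j\Big[\sum_kp_{k,j}w_{k,j}+\max_k\big(|f_{k,j}-\phi_{k,j}(t)|-w_{k,j}\big)_+\Big].\tag{4}$$

The first term asks for narrow error bars on the pairs likely to be allocated. The second asks for valid error bars on all pairs. A layer allocates and learns only in the periods in which it is *active*.

A *candidate* $c$ consists of a map $m$ and a level $d(c)\in\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$. Its features for pair $e$ equal $\boldsymbol x_e^m(t)$ as long as the volume of that sequence through period $t$ is at most $d(c)$. Afterwards they are zero. Each region keeps a list of surviving candidates, which initially contains all of them.

Put $\alpha=\Lambda^4/\sqrt{KT}$. Round $p_e$ and $\pi_e$ down to powers of two, obtaining $\zeta$ and $\nu$. For $\nu>\alpha$, the *stream* $(e,\zeta,\nu)$ consists of the active periods in which pair $e$ has these rounded values. There are at most $\Lambda^2$ possible labels $(\zeta,\nu)$.

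**Algorithm 1** Audited Forecasting Layer

*Initialization:* Draw the audit intensities $B$ once.

*Forecast, in every period:*

1. Compute $\pi$ from Lemma 2. For pairs with $\nu\le\alpha$, every candidate returns $(f_e^c,w_e^c)=(0,1)$.
2. For every other pair, treat the current period as the next index of its stream. Each candidate uses its own features, with cap $\kappa=\zeta/2$. It returns $f_e^c=(\boldsymbol HY)_t$ clipped to $[0,1]$, and
$$w_e^c=\min\big\{1,\ 120\Lambda\sqrt{\ell_t/\kappa}+\alpha/\nu\big\}.$$
3. In each region, output the average of $(f^c,w^c)$ over the survivors of lowest level. If none survives, output $(0,1)$.

*Allocation and update, in active periods only:*

4. Draw an allocation $a$ with mean $\tilde p$ from Lemma 2. Append $Y_e=a_e\tilde\phi_e(t)/\tilde p_e$ to the current stream of each pair, with $0/0=0$.
5. On each stream, test every candidate $c$ against every candidate $c'$ by (3), using
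$$s=\zeta/2+\eta\nu B_e,\qquad d=d(c)+d(c').$$
Remove $c$ from a region's list if it fails any test in that region.

*Lemma 5:* If the active periods $\mathcal T$ and the inputs $p(t)$ are fixed in advance, then

$$\mathbb E\sum_{t\in\mathcal T}\mathcal L(t)\lesssim\Lambda^5\sum_jr_j\sqrt{Kd_jT}.$$

### B. The Online Allocation Algorithm

For $g\in[0,1]^{K\times N}$ and positive weights $\omega$, define

$$\operatorname{Bar}(g,\omega)=\arg\max_{p\in\mathcal P}\sum_e\big(r_eg_ep_e+\omega_e\ln p_e\big).$$

Put $R=\lceil\log_2(2NKT)\rceil$, $\omega_0=\bar r/(NKT)$, and $\rho_h=2^{h-1}/(2^R-1)$. We use $R^2$ independent copies of Algorithm 1, indexed by $(h,i)\in\mathcal I_R^2$. The input of each copy depends only on the copies before it.

**Algorithm 2** Online Allocation with Unknown Features

In every period:

1. Set $g^1=0$.
2. For $h=1,\dots,R$:
   - Set $p^{h,1}=\operatorname{Bar}(g^h,\omega^{h,1})$, where $\omega^{h,1}_e=\omega_0$.
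   - For $i=1,\dots,R$, give $p^{h,i}$ to layer $(h,i)$ and receive $(f^{h,i},w^{h,i})$. Then set
   $$\omega_e^{h,i+1}=\omega_0+16R\,r_ep_e^{h,i}w_e^{h,i},\qquad p^{h,i+1}=\operatorname{Bar}(g^h,\omega^{h,i+1}).$$
   - For each $e$, take the first $i$ with $p_e^{h,i+1}\le2p_e^{h,i}$, and set $g_e^{h+1}=f_e^{h,i}$.
3. Independently choose $U_t=(h,i)$ with probability $\rho_h/R$, and make that layer active.

*Lemma 6:* The index required in step 2 always exists. In every period,

$$\sum_{h,i}\frac{\rho_h}R\Delta_t(p^{h,i})\le\frac{18\bar r}T+43R^2\sum_{h,i}\frac{\rho_h}R\mathcal L^{h,i}(t).$$

***Theorem 1:*** In the model of Section III, under Assumption 1, Algorithm 2 satisfies

$$\mathrm{REG}(T)\le C\ln^9(2MKT)\sum_{j=1}^Nr_j\sqrt{Kd_jT}$$

for an absolute constant $C$.

*Proof:* See Appendix B, which also proves Lemmas 5 and 6. ■

*Remark 1:* By (2), a region with a map of dimension $n$ and error $\varepsilon$ contributes at most $r_j(\sqrt{KnT}+\varepsilon\sqrt K\,T)$ to the bound, up to logarithms. The best such trade-off is attained separately for each region.

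## VI. Performance Evaluation

We evaluate Theorem 1 against two lower bounds.

### A. Comparison with Known Features

***Theorem 2:*** Fix any revenue scales and integers $1\le n_j\le T/K$. For every algorithm, there is an oblivious instance with

$$\mathrm{REG}(T)\ge\frac1{700}\sum_jr_j\sqrt{Kn_jT}.$$

In this instance, region $j$ has known, exact, $n_j$-dimensional features, and $d_j\lesssim n_j\ln(1+T)$.

*Proof:* We adapt the argument of [22]. For region $j$, divide time into $n_j$ blocks of length at most $2T/n_j$. The feature vector indicates the current block.

For every region and block, independently choose a uniformly random good provision. Observations are independent Bernoulli variables. The mean is $1/2+\varepsilon_j$ for the good provision and $1/2$ otherwise, where $\varepsilon_j=\frac1{20}\sqrt{Kn_j/T}$.

A comparator can give each good provision to a uniformly random region that wants it, and then complete the allocation. Each region receives its good provision with probability

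$$\frac KN\big(1-(1-1/K)^N\big)\ge1-e^{-1}>0.63.$$

Now fix a block of region $j$, of length $n$, and fix the good provisions of all other blocks and regions. Let $S_k$ count the uses of $(k,j)$ in this block. Write $\mathbb E_k$ when $k$ is good in it, and $\mathbb E_0$ when no provision is good. The divergence between these laws is at most $4\varepsilon_j^2\mathbb E_0S_k$. Pinsker's and Jensen's inequalities give

$$\frac1K\sum_k\mathbb E_kS_k\le\frac nK+n\varepsilon_j\sqrt{2n/K}\le0.6n.$$

The average regret is therefore at least $0.03\,T\sum_jr_j\varepsilon_j$. ■

### B. Reactive Contexts

With one region and a known exact map of constant dimension, the confidence sets of [23] give regret $\sqrt{KT}$ up to logarithms, even for reactive contexts. An unknown map changes this. Adaptively chosen covariates were used for a related estimation lower bound in [24].

***Theorem 3:*** Let $N=1$, $r_1=1$ and $M=K-1\ge2$. Let $T\ge M^2$ be a multiple of $M$, and allow contexts to depend on past allocations and observations. For every algorithm, there is an instance with

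$$\mathrm{REG}(T)\ge(K-1)\sqrt T/100.$$

All maps in the instance are three-dimensional, with $\|\boldsymbol x\|\le\sqrt2$. One of them is exact, with parameters of norm at most one.

*Proof:* Put $\varepsilon=M/(4\sqrt T)$. Provision $K$ has mean $1/2+\varepsilon/2$. Call the other provisions risky.

In period $t$, map $m$ designates the risky provision $k\equiv m+t\pmod M$. It gives this provision the features $(1,\boldsymbol u_{m,t})$, where $\boldsymbol u_{m,t}\in\mathbb R^2$ is a unit vector. It gives every other provision the features $(1,\boldsymbol0)$.

Draw the true map uniformly, and draw independent $\boldsymbol\theta_k$ uniformly from the unit circle. If $m$ is true, its designated provision has mean $1/2+\varepsilon\boldsymbol u_{m,t}^{\mathrm T}\boldsymbol\theta_k$. The other risky provisions have mean $1/2$.

Choose $\boldsymbol u_{m,t}$ orthogonal to the posterior mean of $\boldsymbol\theta_k$, computed from the history on the hypothesis that $m$ is true. Every risky observation is then conditionally a fair coin. Hence the history has the same law for every $m$.

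Let $S_{m,k}$ be the expected number of times that $k$ is used while $m$ designates it. Then $S=\sum_{m,k}S_{m,k}$ is the expected number of risky allocations. With $m$ the true map and $k$ its designated provision, the average regret is at least

$$\frac{\varepsilon S}2+\varepsilon\sum_t\mathbb E\big(\boldsymbol u_{m,t}^{\mathrm T}\boldsymbol\theta_k-\tfrac12\big)_+.\tag{5}$$

Given $m$, the posterior is a product over $k$. Each use counted by $S_{m,k}$ gives information at most $4\varepsilon^2$ about $\boldsymbol\theta_k$, and other periods give none. By Pinsker's inequality, the expected total variation distance between its posterior and its prior is at most $\varepsilon\sqrt{2S_{m,k}}$ at every time.

The function $(\boldsymbol u^{\mathrm T}\boldsymbol\theta-\frac12)_+$ lies in $[0,\frac12]$. Its prior mean is $\frac{\sqrt3}{2\pi}-\frac16>0.1$ for every unit vector $\boldsymbol u$. Each $(m,k)$ is designated equally often, so the sum in (5) is at least $T\big(0.1-\varepsilon\sqrt{S/2}/M\big)$.

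If $S\le M^2/(200\varepsilon^2)$, the second term of (5) is at least $\varepsilon T/20=M\sqrt T/80$. Otherwise, the first term is at least $M\sqrt T/100$. ■

## VII. Conclusion

For oblivious contexts, learning each region's features from $M$ candidates increases the minimax regret of provision allocation by at most a factor polylogarithmic in $MKT$. This holds although every pair has its own parameter and the regions compete for the same provisions. The optimal power of $\ln M$ remains open, as does the extension to feasibility constraints other than matchings.

## Appendix A
## Proofs of Lemmas 2–4

We use the Bernstein form of Pinelis's inequality [25]. Suppose that martingale differences in a Euclidean space have norm at most $a$, and that their conditional second moments sum to at most $b^2$. Then their sum has norm at least $x$ with probability at most $2\exp\big(-x^2/(2b^2+2ax/3)\big)$. In particular,

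$$\text{the sum has norm at most }60\Lambda(a+b),\text{ except with probability }e^{-21\Lambda}.\tag{6}$$

### A. Proof of Lemma 2

Add $K-N$ dummy regions and extend $p$ to a doubly stochastic matrix $\boldsymbol P$. Order the real regions so that $r_1\ge\dots\ge r_N$. Divide them into the classes $\{2^l,\dots,2^{l+1}-1\}\cap\mathcal I_N$. There are at most $2\Lambda$ classes, and

$$\sum_J|J|\max_{j\in J}r_j\le2\bar r.\tag{7}$$

In Steps 1–3, fix a class $J$ and let $e$ range over its pairs.

*Step 1: Exchange directions.* Let $\sigma,\sigma'$ be independent, identically distributed bijections from regions to provisions, each with mean matrix $\boldsymbol P$. For $j\in J$, start from $j_0=j$ and put $j_{i+1}=\sigma'^{-1}(\sigma(j_i))$. Stop at the first $n\ge1$ with $j_n\in J$.

Let $\boldsymbol X_j^+$ indicate the pairs $(\sigma(j_i),j_i)$ for $0\le i<n$. Let $\boldsymbol X_j^-$ indicate the pairs $(\sigma'(j_i),j_i)$ for $1\le i\le n$. For $e=(k,j)$, define

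$$\boldsymbol D_e^\pm=\mathbb E[\boldsymbol X_j^\pm\mid\sigma(j)=k],\qquad\boldsymbol D_e=\boldsymbol D_e^+-\boldsymbol D_e^-.$$

Every provision sum of $\boldsymbol D_e$ is zero, and so is every region sum outside $J$. Let $\boldsymbol b_e\in\mathbb R^J$ collect its remaining region sums. We have

$$\boldsymbol D_e^+(e)=1,\qquad\boldsymbol D_e^-\le\boldsymbol P,\qquad\sum_ep_e\boldsymbol D_e^+=\sum_ep_e\boldsymbol D_e^-\le\boldsymbol P.\tag{8}$$

The second relation holds because $\sigma'$ is independent of $\sigma(j)$. For the third, consider the cycles of $\sigma'^{-1}\sigma$ that meet $J$. The matrices $\sum_j\boldsymbol X_j^+$ and $\sum_j\boldsymbol X_j^-$ are the restrictions of $\sigma$ and $\sigma'$ to the regions on these cycles. Exchanging $\sigma$ and $\sigma'$ preserves this set of regions.

*Step 2: Weights.* For $q\in[1/K,3]^{K|J|}$, put

$$\boldsymbol v_e=\frac{p_e}{q_e}\boldsymbol b_e,\qquad\boldsymbol L=\sum_eq_e\boldsymbol v_e\boldsymbol v_e^{\mathrm T},\qquad\tau_e=q_e\boldsymbol v_e^{\mathrm T}\boldsymbol L^\dagger\boldsymbol v_e.$$

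The leverage scores $\tau_e$ lie in $[0,1]$ and sum to at most $|J|$. They are continuous in $q$, since the range of $\boldsymbol L$ is fixed. Brouwer's theorem therefore gives a point with $q_e=1/K+p_e+\tau_e$ for all $e$.

At this point, define $\pi_e=p_e/(Kq_e)$. Then

$$\boldsymbol v_e^{\mathrm T}\boldsymbol L^\dagger\boldsymbol v_e\le1,\qquad\pi_e\le\min\{p_e,1/K\},\qquad\sum_ep_e/\pi_e\le3K|J|.$$

Together with (7), this proves statement 1.

*Step 3: Balancing the audits.* Put

$$z_e=\pi_e(B_e-\mathbb EB_e),\qquad\delta_e=\boldsymbol v_e^{\mathrm T}\boldsymbol L^\dagger\sum_{e'}z_{e'}\boldsymbol b_{e'},\qquad\boldsymbol W_J=\sum_e(z_e-p_e\delta_e)\boldsymbol D_e.$$

Since $p_e\boldsymbol b_e=q_e\boldsymbol v_e$, we have $\sum_ep_e\delta_e\boldsymbol b_e=\sum_ez_e\boldsymbol b_e$. Thus all row and column sums of $\boldsymbol W_J$ vanish. Also, $\mathbb E\boldsymbol W_J=0$.

The variable $\delta_e$ is the centered sum of the independent terms $i^{-1}\boldsymbol v_e^{\mathrm T}\boldsymbol L^\dagger\boldsymbol v_{(k_{j,i},j)}$. Each term has absolute value at most one. As $q_{e'}\ge1/K$, the total variance is at most

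$$\sum_i i^{-2}\sum_{e'}q_{e'}(\boldsymbol v_e^{\mathrm T}\boldsymbol L^\dagger\boldsymbol v_{e'})^2\le2.$$

Hence (6) gives $|\delta_e|\le210\Lambda$.

Next, fix any entry $e'$ of $\boldsymbol P$. By (8), $\sum_e\pi_eB_e\boldsymbol D_e^-(e')$ is a sum of independent terms in $[0,P_{e'}]$, one for each audit draw. Its mean is at most $\Lambda P_{e'}$, and its variance is at most $2P_{e'}^2$. Hence (6) gives $\sum_e\pi_eB_e\boldsymbol D_e^-\lesssim\Lambda\boldsymbol P$.

Since $\sum_ep_e\boldsymbol D_e=0$, we may write $\boldsymbol W_J=\sum_e\gamma_e\boldsymbol D_e$, where

$$\gamma_e=z_e-p_e\delta_e+211\Lambda p_e\in[\pi_eB_e,\ \pi_eB_e+421\Lambda p_e].$$

Thus $\sum_e\gamma_e\boldsymbol D_e^+$ is nonnegative and is at least $\pi_eB_e$ at each pair $e$ of the class. Also, $\sum_e\gamma_e\boldsymbol D_e^-\lesssim\Lambda\boldsymbol P$.

*Step 4: Combining the classes.* Let $\boldsymbol P'=\boldsymbol P+\eta\sum_J\boldsymbol W_J$. If $\boldsymbol P'\ge0$, let $\tilde p$ be its restriction to the real regions. Otherwise, let $\tilde p=p$. In both cases, $\tilde p\in\mathcal P$.

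We used (6) at most $e^{4\Lambda}$ times. If none of these bounds fails and $c_0$ is small enough, the negative contributions total at most $\boldsymbol P/2$. This proves statement 2.

Finally, we always have $\|\boldsymbol D_e\|_1\le2K$ and $|\delta_e|\le2N\Lambda$, and the $|z_e|$ sum to at most $2N\Lambda$ over all classes. Hence the entrywise norm $\|\boldsymbol P'-\boldsymbol P\|_1$ is at most $K^3$ for small $c_0$. Since $\mathbb E\boldsymbol P'=\boldsymbol P$ and $\Delta_t$ is affine,

$$\mathbb E\Delta_t(\tilde p)\le\Delta_t(p)+\bar rK^3e^{-15\Lambda}\le\Delta_t(p)+\bar r/T.\qquad\blacksquare$$

### B. Proof of Lemma 3

We have $\lambda_t\ell_t=\min\{\ell_t,\kappa\}\le1$. Therefore

$$\sum_t\lambda_t\ell_t\le2\sum_t\ln(1+\lambda_t\ell_t)=2\ln\det\boldsymbol V_n\le2d.$$

The row bound follows from $\lambda_u^2\le\lambda_u$ and the definition of $\boldsymbol V_{t-1}$. Summing it over regular rows gives the Frobenius bound. The Cauchy–Schwarz inequality gives $|H_{tu}|\le\lambda_u\sqrt{\ell_t\ell_u}\le\sqrt{\kappa\ell_t}$.

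For regular $t$,

$$\boldsymbol V_{t-1}^{-1}\boldsymbol x_t\boldsymbol x_t^{\mathrm T}\boldsymbol V_{t-1}^{-1}=(1+\ell_t)(\boldsymbol V_{t-1}^{-1}-\boldsymbol V_t^{-1}).$$

Telescoping gives $\sum_tH_{tu}^2\le2\lambda_u^2\ell_u\le2\kappa$.

Let $F_t$ be the minimum of $\|\boldsymbol\theta\|^2+\sum_{u\le t}\lambda_u(y_u-\boldsymbol x_u^{\mathrm T}\boldsymbol\theta)^2$, attained at $\boldsymbol\theta_t$. Completing the square gives

$$F_t-F_{t-1}=\frac{\lambda_t(y_t-\boldsymbol x_t^{\mathrm T}\boldsymbol\theta_{t-1})^2}{1+\lambda_t\ell_t}.$$

For regular $t$, this is at least $\frac12(y_t-(\boldsymbol Hy)_t)^2$. Both parts of statement 3 now follow from $F_n\le\operatorname{fit}(\boldsymbol x,y)\le\|y\|^2$. ■

### C. Proof of Lemma 4

By Fischer's determinant inequality, the concatenated features have volume at most $d$. Put $\boldsymbol Q=\boldsymbol A^{\mathrm T}\boldsymbol A$. Since $\kappa\le\kappa'$, Lemma 3 gives

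$$\|\boldsymbol A\|\le5,\quad\operatorname{tr}\boldsymbol Q\le8d,\quad|Q_{tu}|\le8\kappa',\quad\sum_tQ_{tu}^2\le200\kappa',\quad\|\boldsymbol Q\|_F^2\le200d.$$

Let $\boldsymbol Q^0$ be $\boldsymbol Q$ with its diagonal set to zero. Put $\xi=Y-\phi$, so that $|\xi_t|\le1/s$ and $\mathbb E\xi_t^2\le1/s$. Also put $\Gamma=\sqrt d/s$ and $\psi_t=\sum_{u<t}Q_{tu}\xi_u$. Then

$$Z=\phi^{\mathrm T}\boldsymbol Q^0\phi+2\xi^{\mathrm T}\boldsymbol Q^0\phi+2\sum_t\xi_t\psi_t.$$

The first term differs from $\|\boldsymbol A\phi\|^2$ by at most $8d$.

For the second term,

$$\|\boldsymbol Q^0\phi\|\lesssim\|\boldsymbol A\phi\|+\sqrt d,\qquad\|\boldsymbol Q^0\phi\|_\infty\lesssim\sqrt{\kappa'}\,\|\boldsymbol A\phi\|+\kappa'.$$

Using $\kappa'\le s\sqrt d$, (6) bounds this term by $O\big(\Lambda(\|\boldsymbol A\phi\|\sqrt\Gamma+\Gamma)\big)$.

For the third term, apply (6) to each $\psi_t$ and to the vector $\psi$, which is a sum of independent vectors. This gives

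$$|\psi_t|\lesssim\Lambda\big(\sqrt{\kappa'/s}+\kappa'/s\big)\lesssim\Lambda\sqrt d,\qquad\|\psi\|\lesssim\Lambda\big(\sqrt{d/s}+\sqrt{\kappa'}/s\big)\lesssim\Lambda\sqrt{d/s}.$$

The sequence $\psi$ is predictable. Stop $\sum_t\xi_t\psi_t$ just before the first index at which $|\psi_t|$ or $\|(\psi_1,\dots,\psi_t)\|$ violates these bounds. The stopped martingale satisfies (6) with $a,b\lesssim\Lambda\Gamma$. Hence the third term is $O(\Lambda^2\Gamma)$.

We used (6) at most $T+3\le e^\Lambda$ times. With the stated probability, therefore,

$$\big|Z-\|\boldsymbol A\phi\|^2\big|\le\tfrac12\|\boldsymbol A\phi\|^2+O\big(\Lambda^2(\Gamma+d)\big).\tag{9}$$

Concatenating features cannot increase the fit. If $\operatorname{fit}(\boldsymbol x,\phi)\le d$, Lemma 3 applied to both forecast matrices gives $\|\boldsymbol A\phi\|^2\le8d$. By (9), the test passes when $C_1$ is large enough.

If $\operatorname{fit}(\boldsymbol x',\phi)\le d$, apply Lemma 3 to $\boldsymbol H'$ and count one for each of its irregular indices. This gives

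$$\sum_t\beta_t^2\le2d/\kappa'+2\|\boldsymbol A\phi\|^2+4d.$$

Since $d/\kappa'\le\Gamma+d$, statement 2 follows from (3) and (9). ■

## Appendix B
## Proof of Theorem 1

### A. Proof of Lemma 5

The streams, the candidates' forecast matrices $\boldsymbol H$, and their biases are deterministic. In particular, they do not depend on $B$.

Condition on any $B$ for which statement 2 of Lemma 2 holds in all active periods. On each stream, the observations are then independent and unbiased, and they lie in $[0,1/s]$. Thus Lemma 4 applies to every test. For every regular forecast, Lemma 3 and (6) also give

$$|(\boldsymbol HY)_t-(\boldsymbol H\phi)_t|\le120\Lambda\sqrt{\ell_t/\kappa}.\tag{10}$$

There are at most $e^{6\Lambda}$ tests and at most $e^{5\Lambda}$ forecasts. Below we also apply Lemma 1 to at most $e^{4\Lambda}$ deterministic vectors, each with failure probability at most $e^{-21\Lambda}$. The total failure probability, including that of Lemma 2, is at most $e^{-10\Lambda}$. Since $\mathcal L\le2\bar r$, failures contribute at most $\bar r$ in expectation. Assume from now on that none occurs.

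By statement 1 of Lemma 2, the terms $\alpha/\nu$ in the error bars contribute at most

$$2\alpha\sum_{t\in\mathcal T}\sum_er_ep_e/\pi_e\le12\Lambda^4\bar r\sqrt{KT}.\tag{11}$$

This also covers all pairs with $\nu\le\alpha$.

We bound the remaining loss region by region, omitting the factor $r_j$. If $d_j>T$, the trivial bound $2T$ suffices. Otherwise, let $c^*$ consist of the minimizing map in (1) and the smallest level that is at least $d_j$. Its features are never truncated in region $j$, and by Lemma 4 it is never removed.

Consequently, every candidate $c$ used in this region has $d(c)\le d(c^*)$. Fix such a candidate, and put $d=d(c)+d(c^*)\le4d_j$.

*Widths.* Let $\hat w=\min\{1,120\Lambda\sqrt{\ell_t/\kappa}\}$. On each stream, $p_e\le4\kappa$, so Lemma 3 gives $\sum_tp_e\hat w_e^2\lesssim\Lambda^2d$. The region has at most $K\Lambda^2$ streams. By the Cauchy–Schwarz inequality,

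$$\sum_t\sum_kp_{k,j}\hat w_{k,j}\lesssim\Lambda^2\sqrt{KdT}.\tag{12}$$

*Errors outside the bars.* By (10),

$$\big(|f_e^c-\phi_e|-w_e^c\big)_+\le(\beta_e-\alpha/\nu)_+\le\min\{\beta_e,\ \nu\beta_e^2/\alpha\}.\tag{13}$$

Fix a time $t'$ and a label $(\zeta,\nu)$. Let $E_k$ be the sum of the squared biases through time $t'$ on the stream of $(k,j)$ with this label. Put $G=C_2\Lambda^2$, and call the stream *heavy* if $E_k>2Gd$. Define the deterministic vector

$$y_k=\mathbb I[E_k>2Gd]\,\frac{\eta\nu E_k}{2G\sqrt d}.$$

Suppose that $c$ survives through $t'$. Then it has passed every test against $c^*$, so Lemma 4 gives $E_k\le2G\sqrt d/s$ on each heavy stream. As $s\ge\eta\nu(1+B_{k,j})$, we obtain $y_k(1+B_{k,j})\le1$ for all $k$.

Lemma 1 now gives $\sum_ky_k\le22\Lambda$. By the union bound above, this implication holds simultaneously for all regions, candidates, labels and times. Summing over labels,

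$$\sum_{\text{heavy streams}}\frac{\nu E_k}\alpha\lesssim\frac{\Lambda^3G\sqrt d}{\eta\alpha}\lesssim\Lambda^3\sqrt{KdT}.$$

The other streams have total squared bias at most $2GdK\Lambda^2$. Use the second bound in (13) on heavy streams. On the others, use the first bound and the Cauchy–Schwarz inequality. The period in which $c$ is removed adds at most one. Over the lifetime of $c$, we obtain

$$\sum_t\max_k\big(|f_{k,j}^c-\phi_{k,j}|-w_{k,j}^c\big)_+\lesssim\Lambda^3\sqrt{KdT}.\tag{14}$$

*Averaging.* The bracket in (4) is convex in $(f,w)$. Within each level, order the candidates from longest-lived to shortest-lived. Whenever the $i$-th candidate is used, its weight in the average is at most $1/i$. These bounds sum to at most $1+\ln M$ per level, and there are $O(\Lambda)$ levels.

Hence (12) and (14) bound the remaining loss of region $j$ by $O(\Lambda^5\sqrt{Kd_jT})$. Multiplying by $r_j$, summing over $j$, and adding (11) proves the lemma. ■

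### B. Proof of Lemma 6

Fix a period and omit $t$. For $p=\operatorname{Bar}(g,\omega)$, first-order optimality gives

$$\sum_e\frac{\omega_ea_e}{p_e}\le\|\omega\|_1+\sum_er_eg_e(p_e-a_e)\qquad\text{for all }a\in\mathcal P.\tag{15}$$

Taking an allocation that contains $e$ gives $\omega_0/p_e^{h,1}\le2\bar r$, so $p_e^{h,1}\ge2^{-R}$. This probability cannot more than double $R$ times in succession. Hence the index in step 2 exists.

Define

$$\operatorname{err}_h=\max_{a\in\mathcal P}\Big\{\sum_er_ea_e|g_e^h-\phi_e|-\tfrac14\Delta(a)\Big\}\ge0.$$

For $g=g^h$, inequality (15) implies

$$\sum_e\frac{\omega_ea_e}{p_e}+\tfrac34\Delta(p)\le\|\omega\|_1+2\operatorname{err}_h+\tfrac54\Delta(a).\tag{16}$$

If index $i$ is selected for pair $e$, then

$$r_ew_e^{h,i}\le\frac{\omega_e^{h,i+1}}{16R\,p_e^{h,i}}\le\frac{\omega_e^{h,i+1}}{8R\,p_e^{h,i+1}}.$$

Multiply by $a_e$, sum over $e$, and apply (16) for each $i$. Then add the errors outside the bars. With $\mathcal L_h=\sum_i\mathcal L^{h,i}$, the result is

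$$\sum_er_ea_e|g_e^{h+1}-\phi_e|\le\frac{\bar r}{8T}+2\mathcal L_h+\tfrac14\operatorname{err}_h+\tfrac5{32}\Delta(a).$$

Therefore $\operatorname{err}_{h+1}\le\frac14\operatorname{err}_h+\bar r/T+2\mathcal L_h$. Since $\operatorname{err}_1\le\bar r$, $\rho_1\le1/T$ and $\rho_{h+1}=2\rho_h$, it follows that

$$\sum_h\rho_h\operatorname{err}_h\le\frac{6\bar r}T+8\sum_h\rho_h\mathcal L_h.\tag{17}$$

Taking an optimal $a$ in (16) gives

$$\Delta(p^{h,i})\le\tfrac43\big(\bar r/T+16R\mathcal L_h+2\operatorname{err}_h\big).$$

Average this with weights $\rho_h/R$ and substitute (17). ■

### C. Completion of the Proof

Fix a layer. Condition on the whole sequence $(U_t)$, on the internal randomness of all preceding layers, and on the observations in their active periods. The inputs and active periods of the fixed layer are then deterministic. Its own randomness and the revenues in its active periods keep their original law.

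Thus Lemma 5 and statement 3 of Lemma 2 apply to every layer. The latter gives

$$\mathrm{REG}(T)\le\bar r+\mathbb E\sum_t\Delta_t\big(p^{U_t}(t)\big).$$

All inputs and losses of period $t$ are determined before $U_t$ is drawn. Lemma 6 therefore gives

$$\mathrm{REG}(T)\le19\bar r+43R^2\sum_{h,i}\mathbb E\sum_{t:\,U_t=(h,i)}\mathcal L^{h,i}(t).$$

Apply Lemma 5 to each of the $R^2$ layers. Since $R\lesssim\Lambda$, the right-hand side is $O\big(\Lambda^9\sum_jr_j\sqrt{Kd_jT}\big)$. ■
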